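# SUBSPACE SPLITTING IN POLYNOMIAL TIME FOR RATIONAL SUBSPACES & HIGH-PRECISION DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Subspace splitting* asks which of the $d$ entries of a vector came from which of $K$ subspaces. For $r$-dimensional subspaces in general position, $r+1$ entries per subspace determine the answer, but the known algorithm for this threshold takes time exponential in $r$. We reach the threshold in polynomial time, provided that the subspaces are rational, the coefficients and outliers have bounded densities, and the noise is exponentially small. The algorithm sees one vector and is not told the subspaces. Without general position, it succeeds exactly when each class of entries satisfies a connectivity condition. For bases of small integers it needs $\tilde O(d^2)$ bits per entry. We prove that the exponent 2 is optimal in the worst case: unconditionally if the subspaces are unknown, and for efficient algorithms, under a Learning With Errors assumption, if they are known. With integer matrices, random amplitudes and exponentially small noise, the method also solves sparse recovery and robust regression at their identifiability limits. Generic real subspaces are not covered.

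## 1 INTRODUCTION

Many data models describe a vector through one of several low-dimensional subspaces. Pimentel-Alarcón and Pimentel-Alarcón [1] considered a finer mixture, in which the subspace changes from entry to entry. They called the result a *mixed-features vector* (MFV), and the task of sorting its entries *subspace splitting* (SS). Robust regression and mixed linear regression are special cases.

Their main theorem says that generic $r$-dimensional subspaces can be split as soon as each contributes $r+1$ entries. Of their three algorithms, only random sampling is guaranteed to succeed, and it takes on the order of $K^{r+1}$ trials. Two questions remain. Can the threshold be reached efficiently? And what replaces it when the subspaces are not generic, a case set aside in [1, Remark 1]? Recent lower bounds for related Gaussian problems [15, 16] point to a negative answer to the first question.

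This paper answers both questions for rational subspaces, random coefficients and exponentially small noise. In that setting the first answer is positive.

1. We give a deterministic polynomial-time algorithm that splits a single MFV without knowing the subspaces. It recovers every *connected* class. In general position, these are the classes with more than $r$ entries.
2. We show that its demand for precision is nearly optimal in the worst case. This is unconditional for unknown subspaces, and holds under a lattice assumption for known ones.
3. We derive polynomial-time algorithms for mixed regression, sparse recovery and robust regression under assumptions of the same kind.

## 2 PROBLEM STATEMENT AND FUNDAMENTAL THEORY

Fix subspaces $\mathbb U^1,\dots,\mathbb U^K\subseteq\mathbb R^d$ with bases $\mathbf U^k\in\mathbb R^{d\times r_k}$, and a partition $\Omega_0,\Omega_1,\dots,\Omega_K$ of $[d]$. A set used as a subscript denotes restriction to those coordinates. An MFV is a vector $\mathbf x$ with
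$$\mathbf x_{\Omega_k}=\mathbf U^k_{\Omega_k}\boldsymbol\theta^k,\qquad k=1,\dots,K.$$
We call $\Omega_1,\dots,\Omega_K$ the *classes*, the coordinates of the $\boldsymbol\theta^k$ the *coefficients*, and the entries in $\Omega_0$ the *outliers*. We observe $\mathbf y=\mathbf x+\boldsymbol\epsilon$ and want the classes. Missing entries are deleted, so $d$ counts the observed ones.

**Example 1.** *Let*
$$\mathbf x=(\sqrt2,\ \sqrt5,\ \sqrt3,\ 3\sqrt5,\ \sqrt2+2\sqrt3,\ \sqrt7)\approx(1.414,\ 2.236,\ 1.732,\ 6.708,\ 4.878,\ 2.646).$$
*The integer linear equations satisfied by $\mathbf x$ are generated by $x_1+2x_3-x_5=0$ and $3x_2-x_4=0$. They reveal a plane on $\{1,3,5\}$, a line on $\{2,4\}$, and an outlier in position 6.*

We show that this behavior is typical under the following assumptions, where $1\le r\le d$ and $\phi\ge1$.

- **A1** Each $r_k\le r$, and each $\mathbf U^k$ has integer entries of magnitude at most $2^b$.
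- **A2** Each coefficient has a conditional density bounded by $\phi$, given the other coefficients and the outliers.
- **A3** Each outlier has a conditional density bounded by $\phi$, given the coefficients and the other outliers.

Every collection of rational subspaces satisfies **A1** for some $b$. The subspaces may be coherent, may intersect, and may coincide. **A2** is a quantitative form of the assumption on coefficients in [1]. It holds for arbitrary coefficients after a small Gaussian perturbation, together with arbitrary outliers chosen independently of that perturbation. **A3** is needed only to stop the outliers from forming groups of their own.

Say that a set $T\subseteq\Omega$ *separates* a subspace $\mathbb V\subseteq\mathbb R^\Omega$ if $\mathbb V$ is closed under zeroing the coordinates outside $T$. Equivalently, $\mathbb V=\mathbb V_T\times\mathbb V_{\Omega\setminus T}$. Separating sets are closed under complements and intersections, so the minimal nonempty ones partition $\Omega$. We call them the *pieces* of $\mathbb V$; they are the components of its matroid. The pieces of a class $\Omega_k$ are those of $\mathbb U^k_{\Omega_k}$. A class is *connected* if it has at least two entries and only one piece.

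**Theorem 1.** *Suppose **A1** and **A2** hold. Let $\delta\in(0,1)$, and suppose $\|\boldsymbol\epsilon\|_\infty\le2^{-B}$ for an integer*
$$B\ \ge\ (d+2)\big(d+3+r(b+\log_2 2r)\big)+\log_2(\phi/\delta).\tag{1}$$
*The noise may depend on $\mathbf x$. There is a deterministic algorithm that is given only $\mathbf y,r,b,B$, runs in time polynomial in $d$, $B$ and the bit length of $\mathbf y$, and returns a partition of $[d]$ into blocks. With probability at least $1-\delta$:*

*(a) The blocks are the pieces of the classes, together with some partition of $\Omega_0$.*

*(b) For each piece $C$ of $\Omega_k$, the algorithm also returns $\mathbb U^k_C$ exactly.*

*(c) If **A3** holds, every outlier is a block by itself. In that case the blocks with two or more entries are precisely $\Omega_1,\dots,\Omega_K$ if and only if every class is connected.*

Connectivity is forced by the problem, as the next example shows.

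**Example 2.** *Let a class have rows $(1,0),(2,0),(0,1),(0,3)$, so that its entries are $(\theta_1,2\theta_1,\theta_2,3\theta_2)$. It has more entries than dimensions. Yet the same data arise from two classes on two lines, and $\mathbf x$ cannot tell these descriptions apart.*

Any class with several pieces can be cut in this way without changing $\mathbf x$. If the subspaces are known, one may try to reassemble the pieces, but Section 6.3 shows that this is NP-hard. In general position, connectivity reduces to the counting condition of [1].

**Corollary 1.** *Suppose **A1**–**A3** and the noise bound of Theorem 1 hold, and that $|\Omega_k|>r_k\ge1$ for every $k$.*

*(a) If every $r_k$ rows of each $\mathbf U^k$ are linearly independent, the algorithm recovers the classes with probability at least $1-\delta$.*

*(b) Suppose instead that the entries of the bases are drawn independently, taking no value with probability above $p$, and that the assumptions hold given the bases. Then with probability at least $1-\delta-2d^2p$ the algorithm recovers the classes and, if given the bases, matches each class to its subspace.*

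Theorem 1 rests on three lemmas. Let $\mathbb W^k$ be the space of *relations* of class $k$, that is, the vectors $\mathbf w$ supported on $\Omega_k$ with $(\mathbf U^k)^{\mathsf T}\mathbf w=0$. Put $\mathbb W=\mathbb W^1\oplus\dots\oplus\mathbb W^K$. The lemmas say that relations determine the pieces, that true relations are short, and that short false relations are unlikely. All proofs are in Appendix A.

**Lemma 1.** *A subspace and its orthogonal complement have the same pieces. To find them, write a basis of either space in reduced row echelon form, and join two coordinates whenever some row is nonzero at both. The pieces are the connected components of this graph.*

**Lemma 2.** *Under **A1**, $\mathbb W$ is spanned by integer vectors of Euclidean length at most $H:=(2^{b+1}r)^r$.*

**Lemma 3.** *Suppose **A2** holds, and let $M\ge1$ and $\tau>0$. With probability at least $1-2\phi\tau(3M)^d$, every $\mathbf w\in\mathbb Z^d$ with $\|\mathbf w\|\le M$ and $|\langle\mathbf w,\mathbf x\rangle|\le\tau$ lies in $\mathbb W\oplus\mathbb R^{\Omega_0}$. If **A3** also holds, the same is true with $\mathbb W$ in place of $\mathbb W\oplus\mathbb R^{\Omega_0}$.*

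**Remark 1.** *The vector must be formed from the rational subspaces. Rounding a real basis afterwards creates an error far above $2^{-B}$. So Theorem 1 does not cover subspaces drawn from the uniform measure on the Grassmannian, as in [1]. We leave open whether those can be split efficiently at the threshold.*

## 3 RELATED WORK

For worst-case inputs, noiseless mixed regression is NP-hard with two components [12], and so is sparse recovery [13]. Efficient methods therefore usually assume a random design and take extra samples. With a fraction $\alpha$ of clean entries and oblivious additive errors, Gaussian regression is solvable from order $r/\alpha^2$ entries [14]. There is statistical-query evidence that the quadratic dependence is necessary even without noise [15]. For standard Gaussian errors, Compton and Schramm [16] use about $r^{3/4}d^{1/4}$ clean entries, and conjecture that the range between this number and $r+1$ is hard. Moment methods for mixed regression have recently reached polynomial time [17]. Our guarantee is of a different kind. It allows any rational design and as few as $r+1$ entries per class, and it pays for this in precision.

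Lattice reduction has closed such gaps before. Gamarnik and Zadik [9] recover discrete coefficients from a continuous random design. Related methods find hidden signs or assignments from Gaussian data [10, 11]. We exchange the roles: the design is discrete and may be unknown, while the coefficients are continuous.

The tools have clear precedents. Finding integer relations by lattice reduction is classical [2, 3], and Lemma 3 follows the analysis of low-density subset sum [4, 5]. The closest earlier idea is the orthogonal lattice attack of Nguyen and Stern [6], developed further in [7]. It recovers the span of hidden short vectors from a random combination of them modulo a large integer. The first three steps of our algorithm are a real-valued version of that attack. Reading groups off an echelon form goes back at least to Gear [8]. Theorem 2 uses a collision argument in the style of [26]. Theorem 3 combines a gadget like that of [12] with the lossiness method of Micciancio and Peikert [25]. What is new here is the resulting theory of splitting, the two precision lower bounds, and the consequences in Section 4.

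**Remark 2.** *With many vectors sharing one support, $s+1$ measurements are known to locate $s$ nonzero entries [20]. Over a rational matrix, the digits of one random vector do the work of those many vectors.*

## 4 MOTIVATING APPLICATIONS

In this section, *efficiently* means in polynomial time, with probability at least $1-\delta$, from data with error at most $2^{-B}$. Here $B$ is a fixed polynomial in the dimensions, the bit length of the matrix, and $\log(\phi/\delta)$.

**Mixed Linear Regression.** Let all the $\mathbf U^k$ equal one integer design in which every $r$ rows are independent. Under **A2**, Corollary 1(a) efficiently sorts the responses of any number of components, provided each has at least $r+1$ of them. The assignment of responses to components may be arbitrary. Each regression vector then solves a linear system.

**Sparse Recovery.** For Gaussian matrices and $s\ll n$, $\ell_1$ minimization needs about $2s\log(n/s)$ measurements to find $s$ nonzero entries among $n$ [18]. Specially designed matrices allow fewer [19]. With random amplitudes and high precision, no special design is needed.

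**Corollary 2.** *Let $\mathbf v$ have length $n$ and an unknown fixed support $S$ of size $s$. Then $S$ can be recovered efficiently from $\mathbf D$ and $\mathbf D\mathbf v$ in each of the following cases.*

*(a) $\mathbf D$ is an integer matrix, the entries of $\mathbf v_S$ satisfy **A2**, the columns in $S$ are independent, and no other column lies in their span.*

*(b) $\mathbf D$ has independent uniform $\pm1$ entries and at least $s+\log_2(2n/\delta)$ rows, and $\mathbf v_S$ satisfies **A2** given $\mathbf D$.*

*(c) $n$ is prime, $\mathbf D$ consists of any $s+1$ rows of the discrete Fourier matrix, and $\mathbf v_S$ is standard complex Gaussian.*

If $\mathbf D$ has no zero column, the conditions on the columns in (a) are necessary for $\mathbf v$ to be the unique sparsest solution. Dependent columns give a sparser solution, and a further column in their span can be exchanged for one of them.

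**Robust Learning.** The same method finds the clean entries in a regression where nearly all entries are corrupted.

**Corollary 3.** *Let $\mathbf x=\mathbf U\boldsymbol\theta+\mathbf e$, where $\mathbf U\in\mathbb Z^{d\times r}$ is known and $\boldsymbol\theta$ is arbitrary. Let $\mathbf e$ have a fixed support $\Omega_0\ne[d]$, with nonzero entries satisfying **A2**. Suppose the rows of $\mathbf U$ outside $\Omega_0$ still have rank $r$ after any one of them is removed. Then $\Omega_0$ can be recovered efficiently.*

A square matrix of random signs is singular with exponentially small probability [22]. So for a design of random signs, $r+1$ clean entries suffice with high probability. The gap conjectured in [16] for Gaussian designs therefore does not exist for sign designs at high precision. This does not refute the Gaussian conjecture.

## 5 THE SUBSPACE SPLITTING ALGORITHM

The algorithm of Theorem 1, *lattice splitting* (LATTICES), searches for all relations at once. It builds a lattice in which every true relation gives a short vector.

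1. Set $M=2^{d+1}H$, and round $2^B\mathbf y$ to the nearest $\mathbf z\in\mathbb Z^d$.
2. Compute an LLL-reduced basis of the lattice $\{(\mathbf w,\langle\mathbf w,\mathbf z\rangle):\mathbf w\in\mathbb Z^d\}$.
3. Keep the basis vectors of length at most $M$, and delete their last coordinate. Let $\hat{\mathbb W}$ be their span.
4. Find the pieces of $\hat{\mathbb W}$ by Lemma 1. Return each piece $C$ with the subspace $(\hat{\mathbb W}^\perp)_C$.
5. If the bases are available, match each block $C$ with $|C|\ge2$ to an index $k$, if there is one, for which $\mathbb U^k_C$ is the returned subspace.

Steps 1–3 have a deterministic guarantee.

**Lemma 4.** *Suppose $\|\mathbf y-\mathbf x\|_\infty\le2^{-B}$. Then $\hat{\mathbb W}$ contains every integer $\mathbf w$ with $\|\mathbf w\|\le H$ and $\langle\mathbf w,\mathbf x\rangle=0$. Moreover, it is spanned by integer vectors with $\|\mathbf w\|\le M$ and $|\langle\mathbf w,\mathbf x\rangle|\le3\sqrt d\,M2^{-B}$.*

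## 6 LIMITS OF SUBSPACE SPLITTING

For bases of small integers, (1) asks for $\tilde O(d^2)$ bits. This section shows that the exponent cannot be lowered in general, and that connectivity cannot be dropped.

### 6.1 UNKNOWN SUBSPACES

**Theorem 2.** *Let $r\ge4$ be even and let $b\ge1$. There is a distribution on instances with $K=1$, $d=3r/2+1$ and $\Omega_1$ connected, satisfying **A1**–**A3** with $\phi=2^b\sqrt r$, for which the following holds. Let $0\le B\le r^2b/4$, and let $\mathbf y$ be $\mathbf x$ rounded down to multiples of $2^{-B}$. Then every estimator that sees only $\mathbf y$ finds $\Omega_1$ with probability at most $6\sqrt r\,2^{-r/4}$.*

On these instances, with $\delta$ constant, the right side of (1) is $O(r^2(b+\log r))$. So when $b\ge\log r$, LATTICES is within a constant factor of the precision needed with unlimited time.

### 6.2 KNOWN SUBSPACES

Knowing the subspaces can greatly reduce the precision needed by exhaustive search. We show that in the worst case it gives little help to efficient algorithms. We use the Learning With Errors assumption [23] with subexponential modulus, in its short-secret form [24].

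**LWE.** *Fix any $\eta\in(0,1)$ and let $q=2^{\lceil N^{1-\eta}\rceil}$. Let $\mathbf C\in\mathbb Z_q^{N\times N}$ be uniform. Let $\mathbf s,\mathbf e\in\mathbb Z^N$ have independent entries, each a rounded $\mathcal N(0,N^2)$ variable. No randomized polynomial-time algorithm distinguishes $(\mathbf C,\mathbf C\mathbf s+\mathbf e\bmod q)$ from a uniform pair with non-negligible advantage.*

**Theorem 3.** *For each $r$ there are two explicit $r$-dimensional subspaces of $\mathbb R^d$, with $d=2(r+1)$ and bases in $\{0,\pm1\}$, and a distribution on partitions into two connected classes, with the following properties. Take standard Gaussian coefficients and independent $\mathcal N(0,\sigma^2)$ noise.*

*(a) If $\sigma\le2^{-d}$, exhaustive search finds the classes with probability $1-o(1)$.*

*(b) Assume **LWE**, fix $\varepsilon,\gamma\in(0,1/2)$, and let $\sigma=2^{-\lfloor d^{2-\varepsilon}\rfloor}$. Every randomized polynomial-time algorithm has only negligible probability of labeling a fraction $1/2+\gamma$ of the entries correctly, even up to exchanging the labels.*

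On this family, $O(d)$ bits determine the answer and $O(d^2\log d)$ bits let LATTICES find it. Under **LWE**, $d^{2-\varepsilon}$ bits leave efficient algorithms at chance level.

### 6.3 DISCONNECTED CLASSES

For a partition $\Omega=(\Omega_0,\dots,\Omega_K)$, let $\mathbb V(\Omega)=\mathbb R^{\Omega_0}\times\prod_k\mathbb U^k_{\Omega_k}$ be the space of all its MFVs.

**Proposition 1.** *Consider instances with three known subspaces with $0/1$ bases, standard Gaussian coefficients, and no noise or outliers, whose classes need not be connected. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ on every such instance, a partition $\Omega'$ with $\mathbb V(\Omega')=\mathbb V(\Omega)$.*

## BROADER IMPACT

This work is theoretical and reports no experiments. The precision in (1) is far beyond that of physical measurements, so LATTICES is not proposed for sequencing or rating data. Its value lies in locating the difficulty of splitting. For rational subspaces, connected classes and random coefficients, scarcity of entries alone does not make the problem hard. Any proof of hardness in that setting must also use the noise.

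## REFERENCES

[1] A. Pimentel-Alarcón and D. Pimentel-Alarcón, *Mixed-features vectors & subspace splitting*, International Conference on Learning Representations, 2021.

[2] A. Lenstra, H. Lenstra and L. Lovász, *Factoring polynomials with rational coefficients*, Mathematische Annalen, 1982.

[3] J. Håstad, B. Just, J. Lagarias and C. Schnorr, *Polynomial time algorithms for finding integer relations among real numbers*, SIAM Journal on Computing, 1989.

[4] J. Lagarias and A. Odlyzko, *Solving low-density subset sum problems*, Journal of the ACM, 1985.

[5] A. Frieze, *On the Lagarias–Odlyzko algorithm for the subset sum problem*, SIAM Journal on Computing, 1986.

[6] P. Nguyen and J. Stern, *The hardness of the hidden subset sum problem and its cryptographic implications*, CRYPTO, 1999.

[7] L. Notarnicola and G. Wiese, *The hidden lattice problem*, preprint, 2021.

[8] C. Gear, *Multibody grouping from motion images*, International Journal of Computer Vision, 1998.

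[9] D. Gamarnik and I. Zadik, *High dimensional linear regression using lattice basis reduction*, Advances in Neural Information Processing Systems, 2018.

[10] A. Andoni, D. Hsu, K. Shi and X. Sun, *Correspondence retrieval*, Conference on Learning Theory, 2017.

[11] I. Zadik, M. Song, A. Wein and J. Bruna, *Lattice-based methods surpass sum-of-squares in clustering*, Conference on Learning Theory, 2022.

[12] X. Yi, C. Caramanis and S. Sanghavi, *Alternating minimization for mixed linear regression*, International Conference on Machine Learning, 2014.

[13] B. Natarajan, *Sparse approximate solutions to linear systems*, SIAM Journal on Computing, 1995.

[14] T. d'Orsi, G. Novikov and D. Steurer, *Consistent regression when oblivious outliers overwhelm*, International Conference on Machine Learning, 2021.

[15] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty and A. Pensia, *Information-computation tradeoffs for noiseless linear regression with oblivious contamination*, arXiv:2510.10665, 2025.

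[16] S. Compton and T. Schramm, *Algorithms for adaptive and heteroskedastic linear regression at the computational threshold*, arXiv:2608.18402, 2026.

[17] *Learning mixtures of linear regressions in polynomial time*, arXiv:2612.50967.

[18] D. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, Journal of the AMS, 2009.

[19] D. Donoho, A. Javanmard and A. Montanari, *Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing*, IEEE Transactions on Information Theory, 2013.

[20] P. Feng and Y. Bresler, *Spectrum-blind minimum-rate sampling and reconstruction of multiband signals*, ICASSP, 1996.

[21] T. Tao, *An uncertainty principle for cyclic groups of prime order*, Mathematical Research Letters, 2005.

[22] J. Kahn, J. Komlós and E. Szemerédi, *On the probability that a random ±1-matrix is singular*, Journal of the AMS, 1995.

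[23] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, Journal of the ACM, 2009.

[24] B. Applebaum, D. Cash, C. Peikert and A. Sahai, *Fast cryptographic primitives and circular-secure encryption based on hard learning problems*, CRYPTO, 2009.

[25] D. Micciancio and C. Peikert, *Hardness of SIS and LWE with small parameters*, CRYPTO, 2013.

[26] R. Impagliazzo and M. Naor, *Efficient cryptographic schemes provably as secure as subset sum*, Journal of Cryptology, 1996.

## A PROOFS

We prove the four lemmas first, then Theorem 1 and its corollaries, and finally the limits in Section 6.

*Proof.* (Lemma 1) Let $\mathbf P_T$ zero the coordinates outside $T$. This matrix is symmetric, so it preserves a subspace if and only if it preserves the orthogonal complement.

If each row of the echelon basis is supported inside $T$ or outside $T$, then $T$ separates. Conversely, suppose $T$ separates, and let $\mathbf w$ be a row with pivot in $T$. Then $\mathbf P_T\mathbf w$ lies in the space and agrees with $\mathbf w$ at every pivot coordinate, so it equals $\mathbf w$. The same argument applies to the complement of $T$. Hence the separating sets are exactly the unions of components. □

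*Proof.* (Lemma 2) Let $\rho\le r$ be the rank of $\mathbf U^k_{\Omega_k}$. If $\rho=0$, unit vectors span $\mathbb W^k$. Otherwise choose a nonsingular $\rho\times\rho$ submatrix, with row set $I$. For each $i\in\Omega_k\setminus I$, Cramer's rule gives a relation supported on $I\cup\{i\}$ and nonzero at $i$, whose entries are signed $\rho\times\rho$ minors. These $|\Omega_k|-\rho$ relations are independent, so they span $\mathbb W^k$. By Hadamard's inequality, each has length at most $\sqrt{r+1}\,(2^b\sqrt r)^r\le H$. □

*Proof.* (Lemma 3) For $\mathbf w\in\mathbb Z^d$,
$$\langle\mathbf w,\mathbf x\rangle=\langle\mathbf w_{\Omega_0},\mathbf x_{\Omega_0}\rangle+\sum_k\big\langle(\mathbf U^k_{\Omega_k})^{\mathsf T}\mathbf w_{\Omega_k},\,\boldsymbol\theta^k\big\rangle.$$
If $\mathbf w\notin\mathbb W\oplus\mathbb R^{\Omega_0}$, some coefficient is multiplied here by a nonzero integer. Conditioning on the other coefficients and the outliers, **A2** gives $\mathbb P(|\langle\mathbf w,\mathbf x\rangle|\le\tau)\le2\phi\tau$. Under **A3**, the same bound holds whenever $\mathbf w_{\Omega_0}\ne0$, and hence for all $\mathbf w\notin\mathbb W$. There are at most $(3M)^d$ integer vectors of length at most $M$, so a union bound finishes the proof. □

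*Proof.* (Lemma 4) We use the following guarantee from [2]. Given a basis of an integer lattice of rank $d$, LLL computes in polynomial time a basis $\mathbf b_1,\dots,\mathbf b_d$ whose Gram–Schmidt vectors satisfy
$$\|\mathbf b_j\|\le2^{(d-1)/2}\|\mathbf b_t^*\|\qquad\text{for all }j\le t.$$
Since $\|\mathbf z-2^B\mathbf x\|_\infty\le2$, every $\mathbf w$ satisfies
$$\big|\langle\mathbf w,\mathbf z\rangle-2^B\langle\mathbf w,\mathbf x\rangle\big|\le2\sqrt d\,\|\mathbf w\|.\tag{2}$$

Let $\mathbf w\neq0$ be an integer vector with $\|\mathbf w\|\le H$ and $\langle\mathbf w,\mathbf x\rangle=0$. By (2), its lattice vector $\mathbf v$ has length at most $3\sqrt dH$. Write $\mathbf v=\sum_{j\le t}c_j\mathbf b_j$ with integers $c_j$ and $c_t\ne0$. Then $\|\mathbf b_t^*\|\le\|\mathbf v\|$, so for all $j\le t$,
$$\|\mathbf b_j\|\le2^{(d-1)/2}\cdot3\sqrt d\,H\le M.$$
All these vectors are kept, and therefore $\mathbf w\in\hat{\mathbb W}$.

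Every kept vector has $\|\mathbf w\|\le M$ and $|\langle\mathbf w,\mathbf z\rangle|\le M$. The second claim now follows from (2). □

*Proof.* (Theorem 1) Apply Lemma 3 with $\tau=3\sqrt d\,M2^{-B}$. Since $\log_2(3M)\le d+3+r(b+\log_22r)$, condition (1) bounds the failure probability by
$$2\sqrt d\,\phi\,(3M)^{d+1}2^{-B}\le\phi\,(3M)^{d+2}2^{-B}\le\delta.$$
Outside the failure event, Lemmas 2, 3 and 4 give $\mathbb W\subseteq\hat{\mathbb W}\subseteq\mathbb W\oplus\mathbb R^{\Omega_0}$. It follows that
$$\hat{\mathbb W}=\mathbb W^1\oplus\dots\oplus\mathbb W^K\oplus(\hat{\mathbb W}\cap\mathbb R^{\Omega_0}).$$
So each $\Omega_k$ separates $\hat{\mathbb W}^\perp$, and for $k\ge1$ the restriction of $\hat{\mathbb W}^\perp$ to $\Omega_k$ is $\mathbb U^k_{\Omega_k}$. Lemma 1 now gives (a) and (b). Under **A3** we have $\hat{\mathbb W}=\mathbb W$, so no relation involves an outlier. This gives (c). The running time is that of LLL and of exact rational elimination. □

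*Proof.* (Corollary 1) Suppose that $\mathbf U^k_{\Omega_k}$ has no zero row, and that it has a set $I$ of $r_k+1$ rows, any $r_k$ of which are independent. We claim that $\Omega_k$ is connected.

There is a relation with support exactly $I$, and no nonzero relation supported on a proper subset of $I$. Hence no separating set cuts $I$, and $I$ lies in one piece $C$. Any other row $i$ is a combination of the rows in $I$, which gives a relation on $I\cup\{i\}$ that is nonzero at $i$. If $i\notin C$, zeroing the coordinates in $C$ leaves a relation supported on $\{i\}$. Row $i$ would then be zero. This proves the claim, and (a) follows from Theorem 1.

For (b), a random row or column lies in a given proper subspace with probability at most $p$. Exposing rows one at a time, an $r_k\times r_k$ submatrix is singular with probability at most $r_kp$. So the hypothesis of the claim fails for class $k$ with probability at most $((r_k+1)r_k+|\Omega_k|)p$.

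Also, $\mathbb U^k_{\Omega_k}$ is a proper subspace. For $\ell\ne k$, it contains the first column of $\mathbf U^\ell_{\Omega_k}$ with probability at most $p$. If this never happens, the match in Step 5 is unique. All these failure probabilities sum to at most $(d^2+K^2)p\le2d^2p$. □

*Proof.* (Corollary 2) Let $\mathbf D$ have $m$ rows.

(a) The vector $\mathbf D\mathbf v$ is an MFV with one class and no outliers, whose basis consists of the columns in $S$. Run LATTICES with $d=r=m$. By the proof of Theorem 1, $\hat{\mathbb W}^\perp$ is the span of those columns. Return the indices of the columns that lie in it.

(b) A subspace of dimension at most $s$ contains at most $2^s$ sign vectors, because some $s$ coordinates determine its elements. Expose the columns in $S$ first, and then the others. The column conditions in (a) fail with probability at most $n2^{s-m}\le\delta/2$. Now apply (a) with $\delta/2$.

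(c) Let $\zeta=e^{2\pi\mathrm i/n}$, and let the measurements be $\hat v_t=\sum_{l\in S}\zeta^{tl}v_l$ for $t\in T$. Form the real vector
$$x_{t,j}=\operatorname{Re}(\zeta^j\hat v_t),\qquad t\in T,\quad0\le j\le n-2,$$
of length $d=(s+1)(n-1)$. For rational $\mathbf w$,
$$\langle\mathbf w,\mathbf x\rangle=\sum_{l\in S}\operatorname{Re}\big(a_l(\mathbf w)v_l\big),\qquad a_l(\mathbf w):=\sum_{t,j}w_{t,j}\,\zeta^{j+tl}.$$
In the basis $1,\zeta,\dots,\zeta^{n-2}$ of $\mathbb Q(\zeta)$, each map $a_l$ is a matrix with entries in $\{0,\pm1\}$. Let $\mathbb W$ be the common kernel of these matrices for $l\in S$. The proof of Lemma 2 applies to it with $b=0$ and $r=d$.

Take an integer $\mathbf w\notin\mathbb W$ with $\|\mathbf w\|\le M$. For some $l\in S$, $a_l(\mathbf w)$ is a nonzero algebraic integer whose conjugates have modulus at most $dM$. Their product is a nonzero integer, so $|a_l(\mathbf w)|\ge(dM)^{-n}$. Thus $\langle\mathbf w,\mathbf x\rangle$ has density at most $(dM)^n$. The union bound in Lemma 3 therefore holds with $\phi=(dM)^n$, whose logarithm is polynomial in $n$. By Lemma 4, LATTICES finds $\mathbb W$ efficiently.

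Chebotarev's theorem says that every square submatrix of a Fourier matrix of prime order is invertible (see [21]). Apply it to the rows $T$ and the columns $S\cup\{l\}$, for any $l\notin S$. Solving a linear system over $\mathbb Q(\zeta)$ gives a rational $\mathbf w\in\mathbb W$ with $a_l(\mathbf w)=1$. Hence $S$ consists of exactly those $l$ whose matrix vanishes on $\mathbb W$, and this can be tested in rational arithmetic. □

*Proof.* (Corollary 3) Compute an integer matrix $\mathbf D$ of polynomial bit length whose kernel is the column span of $\mathbf U$. Then $\mathbf D\mathbf x=\mathbf D\mathbf e$, and multiplying by $\mathbf D$ loses only polynomially many bits.

Fix $j\notin\Omega_0$. A dependence among the columns of $\mathbf D$ in $\Omega_0\cup\{j\}$ is a nonzero vector $\mathbf U\boldsymbol\theta'$ that vanishes on all other coordinates. The rank assumption rules this out. So Corollary 2(a) applies with $S=\Omega_0$. □

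*Proof.* (Theorem 2) Write $r=2h$ and $Q=2^b$. Draw $\mathbf m_1,\dots,\mathbf m_h$ independently and uniformly from $\{1,\dots,Q\}^h$. The coefficients are $\boldsymbol\theta,\boldsymbol\psi\in\mathbb R^h$. With the convention $\psi_{h+1}=0$, the rows of the basis are the following linear forms:

- two copies of $\theta_j$, for each $j\le h$;
- the form $\xi_t=Q\psi_t-\psi_{t+1}-\langle\mathbf m_t,\boldsymbol\theta\rangle$, for each $t\le h$;
- the form $\psi_1$, which comes last.

Uniform coins $\boldsymbol\kappa\in\{0,1\}^h$ choose one position in each pair to be an independent standard Gaussian outlier. All other positions form $\Omega_1$.

The map $(\boldsymbol\theta,\boldsymbol\psi)\mapsto(\boldsymbol\theta,\boldsymbol\xi)$ is invertible. Choose the law of the coefficients so that $(\boldsymbol\theta,\boldsymbol\xi)$ is standard Gaussian. The columns of this map have length at most $Q\sqrt r$. So each coefficient, given the others, is Gaussian with standard deviation at least $1/(Q\sqrt r)$. Thus **A1**–**A3** hold for every choice of the $\mathbf m_t$ and $\boldsymbol\kappa$.

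Telescoping gives
$$x_d=\psi_1=\langle\mathbf c,\boldsymbol\theta\rangle+\sum_tQ^{-t}\xi_t,\qquad\mathbf c:=\sum_tQ^{-t}\mathbf m_t.$$
The coordinates of $\mathbf c$ are independent. Each is uniform on $Q^h$ points of $(0,2]$ spaced $Q^{-h}$ apart. The displayed equation is the only relation of $\Omega_1$ up to scale, and it has full support. So $\Omega_1$ is connected.

The first $3h$ entries of $\mathbf x$ form a standard Gaussian vector $\mathbf g$, independent of $(\mathbf c,\boldsymbol\kappa)$. We may reveal $\mathbf g$ exactly to the estimator. Let $P_{\boldsymbol\kappa,\mathbf g}$ be the conditional law of $y_d$. Let $Y_{\mathbf g}$ be the set of values that $y_d$ can take given $\mathbf g$. Since $|\langle\mathbf c,\boldsymbol\theta\rangle|$ is at most twice the sum of the magnitudes of the $2h$ paired entries,
$$\mathbb E|Y_{\mathbf g}|\le8h2^B+2\le9h2^B.$$

Next we bound the collision probability. Let $\mathbf c'$ be an independent copy of $\mathbf c$, and put $\Delta=\|\mathbf c-\mathbf c'\|_\infty$. Then $\mathbb P(\Delta=0)=Q^{-h^2}\le2^{-B}$. Also $\mathbb P(0<\Delta\le t)\le(3t)^h$ for all $t>0$. As $h\ge2$,
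$$\mathbb E[\Delta^{-1};\Delta>0]\le3+\int_3^\infty(3/u)^2\,du=6.$$
If $\mathbf c$ and $\mathbf c'$ give the same $y_d$, then $|\langle\mathbf c-\mathbf c',\boldsymbol\theta\rangle|<2^{-B}$. Given $\mathbf c\neq\mathbf c'$, this has probability at most $2^{-B}/\Delta$. Hence for every $\boldsymbol\kappa$,
$$\mathbb E\sum_yP_{\boldsymbol\kappa,\mathbf g}(y)^2\le7\cdot2^{-B}.$$

Finding $\Omega_1$ means finding $\boldsymbol\kappa$. By Cauchy–Schwarz, the best success probability is at most
$$2^{-h}\,\mathbb E\sum_{y\in Y_{\mathbf g}}\max_{\boldsymbol\kappa}P_{\boldsymbol\kappa,\mathbf g}(y)\le2^{-h}\big(\mathbb E|Y_{\mathbf g}|\big)^{1/2}\Big(\sum_{\boldsymbol\kappa}\mathbb E\sum_yP_{\boldsymbol\kappa,\mathbf g}(y)^2\Big)^{1/2}\le\sqrt{63h}\,2^{-h/2}.$$
This is less than $6\sqrt r\,2^{-r/4}$. □

*Proof.* (Theorem 3) Arrange the positions in $r+1$ pairs. For $j\le r$, both rows of pair $j$ equal the $j$th unit vector, in both bases. Both rows of the last pair equal $(1,\dots,1)$ in $\mathbf U^1$ and $(-1,\dots,-1)$ in $\mathbf U^2$. Independent fair coins send one position of each pair to $\Omega_1$ and the other to $\Omega_2$. Each class has one relation up to scale, with full support, so it is connected.

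The first $2r$ entries of $\mathbf x$ are independent standard Gaussians, independent of the coins. The last pair holds the sum of those in $\Omega_1$ and minus the sum of those in $\Omega_2$.

(a) A candidate for $\Omega_1$ picks one position per pair. Define its residual as the sum of its first $r$ entries minus its last entry, and return the candidate whose residual is smallest in magnitude. Without noise, the true residual is zero, and every other residual is Gaussian with variance at least 1. With probability $1-o(1)$, noise changes every residual by at most $d^22^{-d}$. A union bound over the $2^{d/2}$ candidates bounds the remaining failure probability by $O(d^22^{-d/2})$.

(b) Set $\eta=\varepsilon/2$ and $N=\lceil d^{1-\varepsilon/4}\rceil$. Then $\sigma\ge q^{-N}$ and $N\log d=o(d)$. Consider vectors $\mathbf c_1,\dots,\mathbf c_{2r}\in\{0,\dots,q-1\}^N$ that are either independent and uniform, or of the form
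$$\mathbf c_i=\mathbf C\mathbf s_i+\mathbf e_i\bmod q,$$
with one matrix $\mathbf C$ and independent pairs $(\mathbf s_i,\mathbf e_i)$. Replacing one vector at a time shows that, under **LWE**, the two cases are indistinguishable.

From a splitting algorithm we build a distinguisher. It draws independent standard Gaussians $g_i$ and sets
$$\tilde x_i=2^{-N}\Big(\lfloor2^Ng_i\rfloor+\sum_{t=1}^Nc_{i,t}\,q^{-t}\Big),\qquad i\le2r.$$
It then tosses the coins, fills the last pair with the two signed sums, adds $\mathcal N(0,\sigma^2)$ noise, and runs the algorithm. It accepts if a fraction $1/2+\gamma$ of the labels are correct, up to exchange. The algorithm reads only polynomially many bits, so the Gaussians can be sampled in polynomial time with negligible statistical error.

*Uniform case.* Add to each $\tilde x_i$, $i\le 2r$, an independent uniform variable on $[0,2^{-N}q^{-N})$. The result has the Gaussian density averaged over intervals of length $2^{-N}$. This law is within $2^{-N}$ of $\mathcal N(0,1)$ in total variation. The addition moves the whole vector, including the last pair, by at most $d2^{-N}q^{-N}\le d2^{-N}\sigma$ in Euclidean norm. After the noise is added, that shift changes the law by at most $d2^{-N}$. So the acceptance probability is within $2d2^{-N}$ of the algorithm's success probability on true instances.

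*LWE case.* Except with negligible probability, all $|g_i|\le N$ and all entries of the $\mathbf s_i$ and $\mathbf e_i$ have magnitude at most $N^2$. Assume this, and fix all randomness except the coins, including the noise and the algorithm's own randomness. Let $J=\Omega_1\cap[2r]$. The input to the algorithm now depends only on the last coin and on $\sum_{i\in J}\tilde x_i$.

That sum is determined by
$$\sum_{i\in J}\lfloor2^Ng_i\rfloor,\qquad\sum_{i\in J}\mathbf s_i,\qquad\sum_{i\in J}\mathbf e_i,\qquad\Big\lfloor\frac1q\sum_{i\in J}\mathbf c_i\Big\rfloor.$$
Indeed, the two middle quantities give $\sum_{i\in J}\mathbf c_i$ modulo $q$, and the last gives the quotient. The number of possible inputs, and hence of possible outputs, is therefore at most
$$2\cdot(2^{N+2}Nd)\cdot(3dN^2)^{2N}\cdot d^N=2^{o(d)}.$$

For a fixed output, the number of correct labels is a sum of $d/2$ independent variables in $[0,2]$, each with mean at most 1. By Hoeffding's inequality, it reaches $(1/2+\gamma)d$ with probability at most $e^{-\gamma^2d}$. A union bound over the outputs and the two orderings of the labels shows that the acceptance probability is negligible.

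Non-negligible success would thus give a non-negligible distinguishing advantage. Only polynomially many $d$ correspond to each $N$, so the distinguisher can guess $d$. This contradicts **LWE**. □

*Proof.* (Proposition 1) We reduce from 3-coloring a graph with no isolated vertices. Let $\mathbf U$ have one column per edge. For each vertex $v$, include a block $C_v$ of rows, consisting of the unit vector of each edge at $v$ and the sum of those vectors. Let all three bases equal $\mathbf U$. Each $\mathbb U_{C_v}$ has one relation up to scale, with full support, so it has one piece.

Suppose the graph has a proper coloring, and let $\Omega_k$ be the union of the blocks of color $k$. Blocks in one class use disjoint columns. So $\mathbb V(\Omega)=\prod_v\mathbb U_{C_v}$, and $\mathbf x$ consists of independent standard Gaussians together with their block sums. We can sample this vector, to the precision the algorithm reads, without knowing the coloring.

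Now let $\mathbb V(\Omega')=\mathbb V(\Omega)$. Each $\Omega_k'$ separates this space, so it is a union of blocks. No block lies in $\Omega_0'$, because each satisfies a relation. Adjacent vertices cannot share a class, since their common edge would force two coordinates to be equal throughout $\mathbb V(\Omega)$. Hence $\Omega'$ gives a proper coloring, which can be checked. An algorithm as in the statement would therefore put 3-colorability in RP. □
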